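# Differentially Private Selection from an Arbitrary Family of Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinke and Ullman proved that privately choosing $k$ good items out of $d$ requires $\Omega(\sqrt{k}\log(d/k))$ samples from a product distribution. We ask what replaces this bound when the chosen set must belong to a prescribed family $\mathcal F$, such as the perfect matchings or Hamilton cycles of a graph.

The answer is governed by the packing numbers of $\mathcal F$. For every family and every $\alpha\gtrsim1/\sqrt k$, error $\alpha$ per item can be achieved on product distributions with
$$O\Big(\frac{\log|\mathcal F|}{\alpha\varepsilon\sqrt k}+\frac{\log(1/\delta)}{\varepsilon}\Big)$$
samples. Thus no constraint makes selection harder than top-$k$ in this model, and for many families the bound is quadratically better than the exponential mechanism. We prove a matching lower bound for matchings, tours, paths and other well-spread families. For Gaussian data we determine the sample complexity of every family in this range, up to a factor $O(\log^2k)$. The same formula holds for Boolean data under a side condition, which we show cannot be dropped.

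## 1 Introduction

In top-$k$ selection we receive independent samples $X_1,\dots,X_n\in\{0,1\}^d$ with unknown mean $p$, and must name $k$ coordinates on which $p$ is large. Steinke and Ullman [SU17] showed that a differentially private algorithm needs $\Omega(\sqrt k\log(d/k))$ samples, even on product distributions. The algorithm that nearly matches this picks one item at a time, and gains the square root from composition.

Often the items cannot be chosen freely, because they must form an assignment, a route or a clique. Let $\mathcal F$ be any public family of at least two $k$-subsets of $[d]$. We identify sets with their indicator vectors, and the *error* of $S\in\mathcal F$ is
$$\max_{T\in\mathcal F}\langle p,T\rangle-\langle p,S\rangle .$$
Greedy selection now fails, since one choice can restrict all the others. For error $\alpha k$, the exponential mechanism [MT07] uses $O(\log|\mathcal F|/\alpha\varepsilon)$ samples, and adding noise to every coordinate costs a factor $\sqrt d$. For perfect matchings in $K_{k,k}$ both bounds are at least linear in $k$. Is the $\sqrt k$ saving special to top-$k$? Which feature of $\mathcal F$ decides the cost?

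We study these questions in the model of [SU17]: privacy is required on all datasets, and accuracy on product distributions. Let $n_B(\Delta)$ be the least $n$ for which some $(\varepsilon,\delta)$-differentially private algorithm has error at most $\Delta$ with probability $2/3$ on every product distribution over $\{0,1\}^d$. Define $n_G(\Delta)$ likewise for the distributions $\mathcal N(p,I)$, $p\in\mathbb R^d$. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/d$.

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for every $\mathcal F$ and every $\alpha\ge C/\sqrt k$,*
$$n_B(\alpha k)\ \lesssim\ \frac{\log|\mathcal F|}{\alpha\varepsilon\sqrt k}+\frac{\min\{\log|\mathcal F|,\log(1/\delta)\}}{\varepsilon}.$$
*Let $e^H$ be the largest size of a subfamily in which $|S\setminus T|>k/4$ for all $S\ne T$. If also $\alpha\le c\min\{1,\sqrt{H/k}\}$, then the reverse inequality holds with $H$ in place of $\log|\mathcal F|$.*

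The bound of [SU17] is therefore best read as $\log\binom dk/\sqrt k$. At $\varepsilon=1$, the first term is the geometric mean of the usual non-private bound $\log|\mathcal F|/\alpha^2k$ and the pure-privacy bound $\log|\mathcal F|$.

For the following families $H\asymp\log|\mathcal F|$, so Theorem 1 is tight up to absolute constants (Section 5.1).

| Family | $\log\lvert\mathcal F\rvert/\sqrt k$, up to constants |
|---|---|
| all $k$-subsets of $[d]$ | $\sqrt k\log(d/k)$ |
| perfect matchings of $K_{v,v}$ | $\sqrt v\log v$ |
| Hamilton cycles or spanning trees of $K_v$ | $\sqrt v\log v$ |
| paths through $k+1$ completely joined layers of width $w$ | $\sqrt k\log w$ |
| edge sets of $s$-cliques in $K_v$ | $\log(v/s)$ |

**Dependence on the parameters.** The parameter $\delta$ enters additively, so it can be exponentially small in $\varepsilon n$ at no cost. The group-privacy reduction [SU16] that produces a factor $\sqrt{\log(1/\delta)}$ for worst-case data uses repeated rows, and does not apply here. The condition $\alpha\gtrsim1/\sqrt k$ is the low-accuracy regime. At its boundary the first term has already reached the pure-privacy cost $\log|\mathcal F|/\varepsilon$.

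**Limitations.** The algorithm takes exponential time. It is accurate whenever the rows are subgaussian in every direction, but we do not prove the same bound for arbitrarily correlated columns. Appendix A gives such a bound under a weaker notion of stability.

### 1.1 Techniques

A general family can have different structure at different distances, so we measure it at every scale. Put $r_j=2^{-j}\sqrt{2k}$. Let $e^{h_j}$ be the largest size of a subfamily that lies within Euclidean distance $r_j$ of one member of $\mathcal F$ and has pairwise distances greater than $r_j/2$. Define
$$\Phi=\max_j\ r_jh_j,\qquad \Psi=\Big(\sum_j\sqrt{r_jh_j}\Big)^2 .$$
Since $h_j=0$ when $r_j<\sqrt2$, we have $\Phi\le\Psi\le(1+\frac12\log_2k)^2\,\Phi$. Let $N(r)$ be the largest size of a subfamily with pairwise distances greater than $r$.

**Theorem 2 (Main Theorem).** *There is an absolute constant $C$ such that, for every $\mathcal F$ and every $\Delta\ge C\sqrt k$,*
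$$\frac\Phi\Delta+\min\Big\{\log|\mathcal F|,\log\frac1\delta\Big\}\ \lesssim\ 1+\varepsilon\, n_G(\Delta)\ \lesssim\ 1+\frac\Psi\Delta+\min\Big\{\log|\mathcal F|,\log\frac1\delta\Big\}.$$
*The same holds for $n_B(\Delta)$, with the following changes.*

- *In the upper bound, $\Psi$ sums only over $r_j>\sqrt\Delta$, and $|\mathcal F|$ becomes $N(\sqrt\Delta/2)$.*
- *In the lower bound, $|\mathcal F|$ becomes $N(2\sqrt\Delta)$, and $\Phi$ ranges only over scales with*
$$r_j\min\{r_j,\sqrt{h_j}\}\ge C\Delta. \tag{1}$$

An empty maximum is zero. Informally, (1) says that bounded independent noise can create an error $\Delta$ at scale $r_j$. Section 5.2 shows that the Boolean lower bound is false without it.

#### Overview of the Analysis

For the upper bound, consider the distribution $\mu_p(S)\propto e^{\lambda\langle p,S\rangle}$. One worst-case row can change $\log\mu_p(S)$ by about $\lambda k/n$. A random row with independent coordinates changes it by only about $\lambda\sqrt k/n$, whatever $\mathcal F$ is. This is the source of the square root. To treat all scales at once, we sample down a tree of nets, with a separate temperature at each level.

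We then make this stability hold against arbitrary rows. Each output receives a robust version of its log-probability, computed from all half-samples. Near a typical dataset, these scores have small sensitivity except on outputs of exponentially small total mass. A private test checks that the dataset is near a typical one.

For the lower bound, we add independent noise to $p$, as in [SU17]. Sudakov minoration turns a packing into a large optimum, and fingerprinting shows that a private algorithm cannot track it. To isolate a single scale we also add a multiple of a fixed $S_0\in\mathcal F$ to $p$. Because all members of $\mathcal F$ have the same norm, this acts as a quadratic penalty on the distance from $S_0$.

### 1.2 Relationship to Previous Work

The closest work is [SU17], which treats the family of all $k$-sets. A recent paper [DPI26] gives further lower bounds for that family on product distributions. Fingerprinting [BUV14, DSSUV15] has been adapted to sparse estimation [CWZ21] and to the geometry of query sets [LT25]. Our Lemma 8 is a version of that standard argument. The addition here is its combination with local packings of an arbitrary feasible family.

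Constrained selection has mainly been studied for worst-case edge weights. Hladík and Tětek [HT24] determine the pure-privacy error for spanning trees of each graph up to a logarithm. Pagh, Retschmeier, Wu and Zhang [PRWZ25] obtain the square-root saving for spanning trees, using their greedy structure. Imola, Pagh and Retschmeier [IPR26] treat trees and matchings when each individual has bounded *total* influence on the weights. In our setting an individual affects every coordinate.

The algorithm builds on several known ideas. Multiscale exponential weights appear in online learning [CL99] and in generalization bounds [AA20]. The distance test is propose-test-release [DL09], which [BGSUZ21] combine with a restricted exponential mechanism. Our robust score is related to the shifted inverse mechanism [FDY22] and to its black-box extension [LRSS25]. We apply this kind of score to the log-probability of each output, so the sample size need not exceed the logarithm of the number of outputs.

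## 2 Preliminaries

### 2.1 Notational Conventions

Subscripts index rows and superscripts index coordinates. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\lesssim$ hides an absolute constant. For $S,T\in\mathcal F$,
$$\|S-T\|^2=2|S\setminus T|\le r_0^2,\qquad \langle T,S-T\rangle=-\tfrac12\|S-T\|^2,\qquad\langle\mathbf 1,S-T\rangle=0. \tag{2}$$
A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. In both models $X_i-p$ is $1$-subgaussian.

### 2.2 Differential Privacy

An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P[M(x)\in E]\le e^\varepsilon\mathbb P[M(x')\in E]+\delta$ for every event $E$ and all datasets $x,x'$ differing in one row. Iterating gives, for any two $n$-row datasets,
$$\mathbb P[M(x)\in E]\le e^{\varepsilon n}\big(\mathbb P[M(x')\in E]+\delta/\varepsilon\big). \tag{3}$$

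We will use a standard tournament, in the style of [BKSW19].

**Lemma 3.** *Let $\mathcal G\subseteq\mathcal F$ and $0<\gamma<1/2$. With $O(\log(|\mathcal G|/\gamma)/\varepsilon)$ samples, an $(\varepsilon,0)$-private algorithm finds, with probability $1-\gamma$, a member of $\mathcal G$ whose value is within $6r_0$ of the best in $\mathcal G$.*

*Proof.* Let $\ell(S)=\max_{T\in\mathcal G}|\{i:\langle X_i,T-S\rangle>3r_0\}|$, which has sensitivity one. Sample $S$ with probability proportional to $e^{-\varepsilon\ell(S)/2}$.

For fixed $S,T$, the quantity $\langle X_i-p,T-S\rangle$ is at least $3r_0$ with probability at most $e^{-9/2}<1/8$. By Hoeffding's inequality, except with probability $2|\mathcal G|e^{-n/32}$, the best member has $\ell\le n/4$ and every member more than $6r_0$ worse has $\ell\ge3n/4$. One of the latter is then sampled with probability at most $|\mathcal G|e^{-\varepsilon n/4}$. ∎

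### 2.3 Suprema of Random Processes

**Fact 4** (Sudakov minoration and its Bernoulli version; see [Tal21]). *Let $t_1,\dots,t_N$ be vectors with pairwise distances at least $a$. For a standard Gaussian vector $g$,*
$$\mathbb E\max_l\langle g,t_l\rangle\gtrsim a\sqrt{\log N}.$$
*If also $\|t_l\|_\infty\le b$ for all $l$, then for a vector $\rho$ of independent uniform signs,*
$$\mathbb E\max_l\langle \rho,t_l\rangle\gtrsim\min\{a\sqrt{\log N},\ a^2/b\}.$$

By Jensen's inequality, the second bound also holds for independent uniform variables on $[-1,1]$. We also use the Poincaré inequality: an $L$-Lipschitz function of independent standard Gaussians, or of independent uniform variables on $[-1,1]$, has variance at most $L^2$.

## 3 Proof of the Main Upper Bound

### 3.1 A Chained Exponential Mechanism

Fix $J\ge1$. For $0\le j\le J$, let $\mathcal F_j$ be a maximal subfamily with pairwise distances greater than $r_j$. Then $\mathcal F_0$ is a single set, and every member of $\mathcal F$ is within $r_j$ of $\mathcal F_j$.

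Form a tree whose $j$-th level is a copy of $\mathcal F_j$, by giving each node of level $j+1$ a parent within distance $r_j$. Delete the nodes with no descendant at level $J$. A node of level $j$ has at most $e^{h_j}$ children.

Given $\lambda_0,\dots,\lambda_{J-1}>0$ and $p\in\mathbb R^d$, set $V_S(p)=\langle p,S\rangle$ at each leaf $S$. At a node $a$ of level $j<J$, set
$$V_a(p)=\frac1{\lambda_j}\log\sum_{b\text{ child of }a}e^{\lambda_jV_b(p)} .$$
Walk down from the root, moving from $a$ to $b$ with probability $e^{\lambda_j(V_b(p)-V_a(p))}$. Let $\mu_p$ be the law of the leaf reached, and put $\Lambda=\sum_j\lambda_jr_j$.

**Lemma 5 (Accuracy).** *For any $\Lambda>0$ and $x\ge1$, the $\lambda_j$ can be chosen so that the following holds for every $p$. With $\mu_p$-probability at least $1-2e^{-x}$, the value of the output is within*
$$O\Big(\frac{\Psi_J+r_0x}{\Lambda}\Big),\qquad \Psi_J=\Big(\sum_{j<J}\sqrt{r_jh_j}\Big)^2,$$
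*of the value of the best leaf.*

*Proof.* Put $\hat h_j=h_j+x+j$, $Q=\sum_{j<J}(r_j\hat h_j)^{1/2}$ and $\lambda_j=(\Lambda/Q)(\hat h_j/r_j)^{1/2}$. Then $\sum_j\lambda_jr_j=\Lambda$.

At level $j$, the children with transition probability below $e^{-\hat h_j}$ have total probability at most $e^{-x-j}$. So with probability at least $1-2e^{-x}$, step $j$ lowers $V$ by at most $\hat h_j/\lambda_j$ for every $j$. The value at the root is at least that of every leaf. The total loss is therefore at most $\sum_j\hat h_j/\lambda_j=Q^2/\Lambda$. Finally,
$$Q\le\sqrt{\Psi_J}+\sqrt{r_0}\sum_j2^{-j/2}\sqrt{x+j}\lesssim\sqrt{\Psi_J}+\sqrt{r_0x}.\qquad∎$$

**Lemma 6 (Stability under random perturbations).** *Let $\xi$ be $\sigma$-subgaussian. For every $p$, every leaf $S$ and every $|\beta|\ge1$,*
$$\mathbb E\Big[\Big(\frac{\mu_{p+\xi}(S)}{\mu_p(S)}\Big)^\beta\Big]\le\exp(12\beta^2\sigma^2\Lambda^2).$$

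*Proof.* Say that a random variable $Y$ has *type* $(m,R)$ if
$$\log\mathbb Ee^{tY}\le m|t|+t^2\sigma^2R^2/2\quad\text{for all real }t.$$
Multiplying $Y$ by $c$ multiplies its type by $|c|$. By Hölder's inequality, types add under sums, even for dependent variables.

We need one more rule. Suppose each $U_b$ has type $(m,R)$, and $\pi$ is a fixed probability vector. Then
$$Y=\frac1\lambda\log\sum_b\pi_be^{\lambda U_b}\quad\text{has type}\quad(m+\lambda\sigma^2R^2/2,\ R). \tag{4}$$
Indeed, for $t\le0$ or $t\ge\lambda$, convexity gives $e^{tY}\le\sum_b\pi_be^{tU_b}$. For $0<t<\lambda$, use $\mathbb Ee^{tY}\le(\mathbb Ee^{\lambda Y})^{t/\lambda}$.

For a node $a$ and a child $b$ of $a$, define
$$Y_a=V_a(p+\xi)-V_a(p)-\langle\xi,a\rangle,\qquad U_b=Y_b+\langle\xi,b-a\rangle.$$
At a leaf, $Y_a=0$. At level $j<J$, the variable $Y_a$ has the form (4), where $\lambda=\lambda_j$ and $\pi$ is the transition law at $p$. The increment $\langle\xi,b-a\rangle$ has type $(0,r_j)$, and $2r_{j+1}+r_j=2r_j$. By induction from the leaves, $Y_a$ and all its $U_b$ have type $(m_j,2r_j)$, where
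$$m_j=2\sigma^2\sum_{i\ge j}\lambda_ir_i^2\le2\sigma^2r_j\Lambda .$$

If $a_0,\dots,a_J=S$ is the path to $S$, then
$$\log\frac{\mu_{p+\xi}(S)}{\mu_p(S)}=\sum_{j<J}\lambda_j\,(U_{a_{j+1}}-Y_{a_j}).$$
This has type $(4\sigma^2\Lambda^2,4\Lambda)$. The lemma follows because $4|\beta|+8\beta^2\le12\beta^2$. ∎

### 3.2 From Random Rows to Arbitrary Rows

For $I\subseteq[n]$, write $\overline X_I$ for the mean of the rows in $I$. In this subsection $I$ always has size $n/2$.

**Lemma 7.** *Let $16\mid n$ and $\varepsilon n\ge1$. Let $(\mu_p)_{p\in\mathbb R^d}$ be distributions with full support on a common finite set. There is a $(3\varepsilon,20e^{-\varepsilon n/16})$-private algorithm $M$ with the following property. If the rows are i.i.d. with mean $p$, and*
$$\mathbb E\Big[\Big(\frac{\mu_{\overline X_I}(S)}{\mu_p(S)}\Big)^{\pm128/\varepsilon}\Big]\le e^n\quad\text{for every output }S, \tag{5}$$
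*then $\mathbb P[M(X)\in E]\le2e^{\varepsilon n/8}\mu_p(E)+5e^{-\varepsilon n/16}$ for every event $E$.*

*Proof.* **The algorithm.** Define the robust score
$$g_X(S)=\min_{T\subseteq[n],\ |T|\le n/4}\Big(\varepsilon|T|+\max_{I\cap T=\emptyset}\log\mu_{\overline X_I}(S)\Big), \tag{6}$$
and let $A(X)$ sample $S$ with probability proportional to $e^{g_X(S)}$.

Put $\kappa=\varepsilon n/32$. Call a dataset $W$ *regular* if there are a distribution $\nu$ and a set $G$ of outputs such that

(a) $|\log\mu_{\overline W_I}(S)-\log\nu(S)|\le\kappa$ for all $S\in G$ and all $I$;

(b) $\sum_{S\notin G}\max_I\mu_{\overline W_I}(S)\le e^{-\varepsilon n}$.

Regular datasets exist, since any dataset with identical rows is regular. Let $D(X)$ be the least number of rows that must be changed to make $X$ regular. The algorithm $M$ returns $A(X)$ if $D(X)+\mathrm{Lap}(1/\varepsilon)\le n/16$, and a fixed output otherwise.

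**Scores near a regular dataset.** Let $W$ be regular with witnesses $\nu,G$. Suppose $X$ differs from $W$ only in a set $T_0$ of at most $n/8$ rows. Taking $T=T_0$ in (6) gives, for every $S$,
$$g_X(S)\le\varepsilon n/8+\max_I\log\mu_{\overline W_I}(S). \tag{7}$$
For every $T$ allowed in (6), some $I$ avoids $T\cup T_0$. So for $S\in G$, the expression minimized in (6) is at least $\varepsilon|T|+\log\nu(S)-\kappa$. This has two consequences.

First, comparing with (7) and (a), a minimizing $T$ for $S\in G$ satisfies
$$|T|\le n/8+2\kappa/\varepsilon=3n/16\le n/4-1. \tag{8}$$
Second, for any $I$,
$$\sum_Se^{g_X(S)}\ge e^{-\kappa}\nu(G)\ge e^{-2\kappa}\mu_{\overline W_I}(G)\ge e^{-2\kappa}/2. \tag{9}$$
By (7), (9) and (b), we have $\mathbb P[A(X)\notin G]\le\eta:=2e^{-\varepsilon n/2}$.

**Privacy.** Let $X,X'$ differ in row $i$. If both $D(X)$ and $D(X')$ are at least $n/8$, each passes the test with probability at most $e^{-\varepsilon n/16}$, and the privacy inequality follows.

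Otherwise both lie within $n/8$ rows of the same regular $W$. Fix $S\in G$ and a minimizing $T$ for $X$. By (8), the set $T\cup\{i\}$ is allowed for $X'$. The half-samples avoiding it are the same in the two datasets, so $g_{X'}(S)\le g_X(S)+\varepsilon$. The reverse inequality holds by symmetry.

Hence the laws of $A(X)$ and $A(X')$, conditioned on $G$, are within a factor $e^{2\varepsilon}$. Each conditioning changes a law by at most $\eta$ in total variation, so
$$\mathbb P[A(X)\in E]\le e^{2\varepsilon}\mathbb P[A(X')\in E]+9\eta .$$
Since $D$ has sensitivity one, the test costs a further factor $e^\varepsilon$.

**Accuracy.** Take $\nu=\mu_p$ and $\beta=128/\varepsilon$, and define
$$L(S)=\max_I\Big|\log\frac{\mu_{\overline X_I}(S)}{\mu_p(S)}\Big|,\qquad G=\{S:L(S)\le\kappa\}.$$
Condition (a) holds for $X$ by definition. The sum in (b) is at most $\sum_S\mu_p(S)e^{\beta L(S)-(\beta-1)\kappa}$. By (5), summing over $I$ and both signs, its expectation is at most
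$$2\cdot2^ne^n\cdot e^{-4n+n/32}\le2e^{-2n}.$$
Markov's inequality shows that (b) holds except with probability $2e^{-n}$.

When (b) holds, $D(X)=0$, and the test fails with probability at most $e^{-\varepsilon n/16}$. Taking $T=\emptyset$ in (6) and using (9) gives $\mathbb P[A(X)=S]\le2e^{3\kappa}\mu_p(S)$ for $S\in G$. Outputs outside $G$ have total probability at most $\eta$. Adding these bounds proves the lemma. ∎

### 3.3 Putting it Together

*Proof of the upper bounds in Theorem 2.* In the Gaussian model, let $J$ be least with $r_J\le1$, so that $\mathcal F_J=\mathcal F$.

In the Boolean model, let $J$ be least with $r_J\le\sqrt\Delta$. By (2), the best member of $\mathcal F_J$ has error at most $r_J^2/2\le\Delta/2$. If $J=0$ no samples are needed. Otherwise $|\mathcal F_J|\le N(\sqrt\Delta/2)$.

Apply Lemma 5 with $\Lambda=\varepsilon n/640$ and $x=\varepsilon n$. The vector $\overline X_I-p$ is $\sqrt{2/n}$-subgaussian, so Lemma 6 bounds the left side of (5) by $e^{24n/25}$. By Lemmas 5 and 7, except with probability $O(e^{-\varepsilon n/16})$, the output is within
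$$O\Big(\frac{\Psi_J}{\varepsilon n}+\sqrt k\Big)$$
of the best leaf. Replace $\varepsilon$ by $\varepsilon/3$. For $\Delta\ge C\sqrt k$, we obtain an $(\varepsilon,\delta)$-private algorithm of error $\Delta$ with
$$\varepsilon n=O\big(1+\Psi_J/\Delta+\log(1/\delta)\big).$$
Alternatively, Lemma 3 applied to $\mathcal F_J$ uses $\varepsilon n=O(1+\log|\mathcal F_J|)$. Take the better of the two. ∎

## 4 Proof of the Main Lower Bound

Fix $s>0$. We perturb the mean by a symmetric random vector $\zeta$. In the Gaussian model, $\zeta\sim\mathcal N(0,s^2I)$. In the Boolean model we require $s\le1/8$, put $m=\lfloor1/(64s^2)\rfloor$, and set
$$\zeta^j=\frac s{\sqrt m}\sum_{l=1}^mU^{jl},$$
where the $U^{jl}$ are independent and uniform on $[-1,1]$. In that case $\|\zeta\|_\infty\le1/8$ and $s/\sqrt m\le12s^2$.

Define the local width
$$\omega(r)=\max_{S_0\in\mathcal F}\ \mathbb E\max_{S\in\mathcal F,\ \|S-S_0\|\le r}\langle\zeta,S-S_0\rangle .$$
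Fact 4 gives an absolute constant $c_0>0$ such that
$$\omega(r_j)\ge\begin{cases}c_0\,sr_j\sqrt{h_j}&\text{in the Gaussian model},\\ c_0\min\{sr_j\sqrt{h_j},\ r_j^2\}&\text{in the Boolean model}.\end{cases} \tag{10}$$
For the Boolean case, apply it to the vectors consisting of $m$ copies of $(s/\sqrt m)(S-S_0)$. These have pairwise distances at least $sr_j/2$, and entries at most $12s^2$ in absolute value.

Given a radius $r$, let $S_0$ attain $\omega=\omega(r)$. The hard distribution has the random mean
$$p=\tfrac12\mathbf 1+\frac\omega{r^2}S_0+\zeta. \tag{11}$$
In the Boolean model $\omega\le r^2/8$, because $\|S-S_0\|_1=\|S-S_0\|^2$. Hence $p\in[1/4,3/4]^d$. We bound the correlation of the output with $\zeta$ from both sides.

### 4.1 Upper Bound via Privacy

**Lemma 8 (Fingerprinting).** *Let $u(X)\in\mathbb R^d$ be $(\varepsilon,\delta)$-private, with $\|u\|\le R$ always. Under (11),*
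$$\mathbb E\langle\zeta,u(X)\rangle\le12s^2R\,\varepsilon n .$$

*Proof.* Let $G(p)=\mathbb E[u(X)\mid p]$. Differentiating the likelihood gives
$$\frac{\partial G^j}{\partial p^j}=\frac1{v^j}\,\mathbb E\Big[u^j\sum_i(X_i^j-p^j)\ \Big|\ p\Big].$$
Here $v^j=1$ in the Gaussian model, and $v^j=p^j(1-p^j)\ge3/16$ in the Boolean model.

Integration by parts gives $\mathbb E[\zeta^jG^j]=\mathbb E[\tau^j\,\partial G^j/\partial p^j]$. In the Gaussian model $\tau^j=s^2$. In the Boolean model, the identity $\mathbb E[Uf(U)]=\mathbb E[\frac{1-U^2}2f'(U)]$ gives
$$\tau^j=\frac{s^2}{2m}\sum_l\big(1-(U^{jl})^2\big)\le\frac{s^2}2 .$$
With $c^j=\tau^j/v^j\in[0,3s^2]$, we obtain
$$\mathbb E\langle\zeta,u\rangle=\sum_{i=1}^n\mathbb Ef_i(u(X)),\qquad f_i(u)=\sum_jc^ju^j(X_i^j-p^j).$$

Let $X'$ be $X$ with row $i$ resampled, and let $u'=u(X')$. Given the variables defining $p$, the vector $u'$ is independent of $X_i$. Hence $\mathbb Ef_i(u')=0$ and $\mathbb E|f_i(u')|\le3s^2R$. Also $|f_i|\le B:=3s^2R\|X_i-p\|$, and $\mathbb EB\le3s^2R\sqrt d$.

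Condition on everything except the algorithm's coins, and apply privacy to the positive and negative parts of $f_i$. After averaging,
$$\mathbb Ef_i(u(X))\le\mathbb Ef_i(u')+(e^\varepsilon-1)\,\mathbb E|f_i(u')|+2\delta\,\mathbb EB\le12s^2R\varepsilon.\qquad∎$$

### 4.2 Lower Bound via Accuracy

**Lemma 9.** *There are absolute constants $A\ge1$ and $\gamma>0$ with the following property. Suppose that*
$$\omega\ge16\Delta,\qquad\omega\ge c_0sr/2,\qquad\omega(2^ir)\le2^i\omega\ \text{ for all }i\ge0.$$
*Let $M$ have error at most $2\Delta$ with probability $1-\gamma$. Put $u=M(X)-S_0$ if $\|M(X)-S_0\|\le Ar$, and $u=0$ otherwise. Then $\mathbb E\langle\zeta,u\rangle\ge\omega/4$.*

*Proof.* We take $A$ to be a power of two. Let $W_R\ge0$ be the maximum of $\langle\zeta,S-S_0\rangle$ over members $S$ within distance $R$ of $S_0$. Let $W_R^-$ be the same maximum for $-\zeta$; it has the same law. For $R=2^ir$, the Poincaré inequality gives
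$$\mathbb EW_R^2\le\omega(R)^2+s^2R^2\le(K\omega R/r)^2,\qquad K^2=1+4/c_0^2. \tag{12}$$
By (2) and (11),
$$\langle p,S-S_0\rangle=\langle\zeta,S-S_0\rangle-\frac\omega{2r^2}\|S-S_0\|^2. \tag{13}$$
The maximum of (13) over $\mathcal F$ is therefore at least $\max\{0,W_r-\omega/2\}$.

Let $E_1$ be the event that some $S$ with $\|S-S_0\|>Ar$ satisfies
$$\langle\zeta,S-S_0\rangle\ge\frac{\omega}{4r^2}\|S-S_0\|^2 .$$
If such an $S$ has distance in $(2^{i-1}Ar,2^iAr]$, then $W_{2^iAr}\ge4^{i-2}A^2\omega$. By Markov's inequality,
$$\mathbb P[E_1]\le\sum_{i\ge1}\frac{2^iA\omega}{4^{i-2}A^2\omega}=\frac{16}A .$$

Let $E_2$ be the event that $M$ has error greater than $2\Delta$. Outside $E_2$ there are two cases.

- If $\|M-S_0\|\le Ar$, then (13) gives $\langle\zeta,u\rangle\ge W_r-\omega/2-2\Delta$.
- If $\|M-S_0\|>Ar$, then $u=0$. Moreover (13) is at least $-2\Delta\ge-A^2\omega/4$ at $S=M$, so $E_1$ occurs.

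On $E_2$ we still have $\langle\zeta,u\rangle\ge-W^-_{Ar}$. In every case, therefore,
$$\langle\zeta,u\rangle\ge W_r-\omega/2-2\Delta-W_r\mathbf 1_{E_1\cup E_2}-W^-_{Ar}\mathbf 1_{E_2}.$$
Take expectations, using $\mathbb EW_r=\omega$, the Cauchy–Schwarz inequality and (12):
$$\mathbb E\langle\zeta,u\rangle\ge\frac{3\omega}8-K\omega\sqrt{16/A+\gamma}-KA\omega\sqrt\gamma .$$
Choose $A$ large and then $\gamma$ small. ∎

### 4.3 Putting it Together

*Proof of the lower bounds in Theorem 2.* Suppose $n$ samples suffice for error $\Delta$ with probability $2/3$. Run the algorithm on $O(1)$ disjoint batches, and choose among the results with Lemma 3 on fresh rows. Since $6r_0\le\Delta$, this gives an $(\varepsilon,\delta)$-private algorithm $M$ with error at most $2\Delta$ with probability $1-\gamma$. It uses $n'\lesssim n+1/\varepsilon$ samples.

Fix $j$ with $h_j>0$, so that $h_j\ge\log2$. In the Boolean model assume also (1). Set
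$$s=\frac{16\Delta}{c_0r_j\sqrt{h_j}} .$$
For $C\ge128/c_0$, condition (1) gives $s\le1/8$ and $sr_j\sqrt{h_j}\le r_j^2$. So in both models (10) yields
$$\omega(r_j)\ge c_0sr_j\sqrt{h_j}=16\Delta .$$

Choose $r\in\{r_0,\dots,r_j\}$ to maximize $\omega(r)/r$. The function $\omega(\cdot)$ is nondecreasing and is constant beyond $r_0$, so all hypotheses of Lemma 9 hold. The vector $u$ is a post-processing of $M$, and Lemmas 8 and 9 give $\omega(r)/4\le12s^2Ar\,\varepsilon n'$. Thus
$$1+\varepsilon n\ \gtrsim\ \frac{\omega(r)}{s^2r}\ \ge\ \frac{\omega(r_j)}{s^2r_j}\ \gtrsim\ \frac{r_jh_j}\Delta .$$

The remaining term comes from a packing argument. In the Gaussian model, take the means $p=2\Delta S$ for $S\in\mathcal F$. In the Boolean model, take $p=S$ for $S$ in a largest subfamily with pairwise distances greater than $2\sqrt\Delta$. Let $N$ be the number of these means.

In either model, the sets of outputs with error at most $\Delta$ are disjoint for different means. On a fixed dataset, one of these sets has probability at most $1/N$. By (3) and $\delta\le\varepsilon^2$,
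$$2/3\le e^{\varepsilon n}\big(1/N+\sqrt\delta\big).$$
Hence $1+\varepsilon n\gtrsim\min\{\log N,\log(1/\delta)\}$. ∎

## 5 Using the Bounds

### 5.1 Application to Well-Spread Families

*Proof of Theorem 1.* Every $h_j$ is at most $\log|\mathcal F|$, and the $r_j$ decrease geometrically. So $\Psi\lesssim\sqrt k\log|\mathcal F|$, which gives the upper bound.

For the lower bound, note that $h_0=H$. If $\alpha\le c\min\{1,\sqrt{H/k}\}$, then scale $r_0$ satisfies (1) with $\Delta=\alpha k$, and $N(2\sqrt\Delta)\ge e^H$. Theorem 2 gives the stated bound for $1+\varepsilon n_B$. The additive $1$ can be dropped for small $c$, because $H/(\alpha\sqrt k)\ge\sqrt H/c$. ∎

To check the table, assume that $d/k$, $v$, $w$ and $v/s$ exceed a large constant. For a given $S$, at most $2^k(4ed/k)^{k/4}$ sets $T$ have $|S\setminus T|\le k/4$. Greedy packing therefore gives
$$H\asymp\log|\mathcal F|\asymp k\log(d/k)\qquad\text{whenever}\quad\log|\mathcal F|\ge\tfrac k3\log(d/k).$$
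This covers the first four rows. For cliques, take $e^{\Omega(s\log(v/s))}$ vertex sets that pairwise share at most $s/2$ vertices. Their cliques share at most a quarter of their edges.

In particular, for small constant $\alpha$, $\varepsilon=1$ and $e^{-\sqrt v}\le\delta\le v^{-2}$, selecting a perfect matching or a Hamilton cycle takes $\Theta(\sqrt v\log v)$ samples. Under pure privacy it takes $\Theta(v\log v)$.

### 5.2 Application to List-Decodable Codes

Condition (1) reflects a real change in behavior. For the following family, a constant-factor change in accuracy moves the Boolean sample complexity from order $\sqrt k$ down to order $\log(1/\delta)$.

**Proposition 10.** *Fix $0<\theta<1/20$. For all large $k$ there is a family with $d=2k$ and $h_0=\log|\mathcal F|\gtrsim\theta^4k$, such that for $\delta>0$,*
$$n_B(3\theta k)=O_\theta\big(\log(1/\delta)/\varepsilon\big),\qquad n_B(c\theta^2k)=\Omega_\theta\big(\sqrt k/\varepsilon\big),$$
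*where $c>0$ is an absolute constant.*

Without (1), Theorem 2 would wrongly give a lower bound of order $\sqrt k$ at error $3\theta k$.

*Proof.* A random choice gives $e^{\Omega(\theta^4k)}$ codewords in $\{\pm1\}^k$ whose pairwise inner products are at most $\theta^2k/2$ in absolute value. Associate to a codeword $w$ the set $S_w=\{(j,w^j):j\in[k]\}$. These sets are far enough apart that $h_0=\log|\mathcal F|$, so the lower bound follows from Theorem 1.

Up to a term independent of $w$, we have $\langle p,S_w\rangle=\frac12\langle z,w\rangle$, where $z^j=p^{(j,+)}-p^{(j,-)}\in[-1,1]$. For any such $z$, at most $2/\theta^2$ codewords satisfy $|\langle z,w\rangle|\ge\theta k$. This is the Johnson bound: if there are $t$ of them, Cauchy–Schwarz applied to their signed sum gives
$$t\theta k\le\sqrt k\,\sqrt{tk+t^2\theta^2k/2}.$$

Let $\hat z$ be the empirical version of $z$. Give $w$ the score $y_w=\langle\hat z,w\rangle/k$, which has sensitivity $2/n$. Form a list of the codewords with $y_w\ge\theta$, together with a symbol $\bot$ of score $2\theta$. Sample from this list with weights $e^{\varepsilon ny/4}$. If the result is $\bot$, output a uniformly random codeword.

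On neighboring datasets, the weights of common entries differ by a factor at most $e^{\varepsilon/2}$. Entries that appear in only one list have score at most $\theta+2/n$, so their total probability is at most $\eta=2\theta^{-2}e^{\varepsilon/2-\varepsilon n\theta/4}$. Conditioning on the common entries, as in Lemma 7, shows that the algorithm is $(\varepsilon,4\eta)$-private.

For a suitable $n=O_\theta(\log(1/\delta)/\varepsilon)$ we have $4\eta\le\delta$, and with probability at least $2/3$ all of the following hold:

- $\|\hat z-z\|_1\le\theta k$;
- the sampled score is within $\theta$ of the largest score on the list;
- the random codeword, if used, has score at least $-\theta$.

The output then has score within $4\theta$ of the best codeword. Its error is at most $(4\theta+2\theta)k/2=3\theta k$. ∎

## A Arbitrary Datasets

We leave open whether $\tilde O(\sqrt k)$ samples suffice for every family when the columns are arbitrarily correlated. They do suffice if privacy is weakened to stability in the symmetrized Kullback–Leibler divergence, which we denote by $\mathsf J$. The proof applies the usual stability argument for entropic regularization to two entropies at once.

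**Proposition 11.** *For every $\mathcal F$ and $\alpha>0$, there is an algorithm with expected empirical error at most $\alpha k$ on every Boolean dataset, whose output laws $\mu,\mu'$ on neighboring datasets satisfy*
$$\mathsf J(\mu,\mu')\le\frac{\log|\mathcal F|\,\log(d/k)}{\alpha^2n^2}.$$

*Proof.* Discard the coordinates that lie in no member of $\mathcal F$. For a distribution $\mu$ on $\mathcal F$, let $x=\mathbb E_\mu[S]/k$. This is a distribution on coordinates, with entropy $\mathrm{Ent}(x)\in[\log k,\log d]$. Sample from the maximizer of
$$\langle\overline X,x\rangle+a\,\mathrm{Ent}(x)+b\,\mathrm{Ent}(\mu),\qquad a=\frac\alpha{2\log(d/k)},\quad b=\frac\alpha{2\log|\mathcal F|}.$$
The two entropy terms together vary by at most $\alpha$, which gives the error bound.

The maximizer has full support, so $\langle\overline X-a\log x,S\rangle/k-b\log\mu(S)$ does not depend on $S$. Subtract this identity for the two datasets and integrate against $\mu-\mu'$:
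$$a\,\mathsf J(x,x')+b\,\mathsf J(\mu,\mu')=\langle\overline X-\overline X',x-x'\rangle\le\|x-x'\|_1/n .$$
Pinsker's inequality gives $\mathsf J(x,x')\ge\|x-x'\|_1^2$. Therefore
$$b\,\mathsf J(\mu,\mu')\le\max_{t\ge0}\,(t/n-at^2)=\frac1{4an^2}.\qquad∎$$
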